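\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{proj}_Y}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sharp Convergence Rates of Bounding-Focused Generalized Discretizations for Nonconvex Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many projected affine cuts are needed to bound a nonconvex semi-infinite program with $d_x$ decision variables and $d_y$ index variables to accuracy $\eps$.
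Turan, J\"aschke, and Kannan obtained the bound $O(\eps^{-d_x/2})$ when the index set is convex and the lower-level solution mapping has a Lipschitz gradient.
We show that $O(\eps^{-\min\{d_x/4,\,d_y/2\}})$ cuts suffice for smooth definable data, such as polynomials, without either hypothesis. The solution mapping may even be discontinuous.
This rate is optimal up to logarithmic factors for every $d_x$ and $d_y$.
We then allow arbitrary continuous objectives and require every feasible point of the relaxation to be $\eps$-feasible.
Here every exponent above $\frac{19}{64}d_x$ is achievable, and polynomial constraints of degree five show that the constant $\frac{19}{64}$ cannot be lowered.
\end{abstract}

\section{Introduction}

A semi-infinite program (SIP) imposes a continuum of constraints on finitely many variables. We consider the global solution of
\begin{equation}
\label{eqn:sip}
v^* := \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\quad\forall y\in Y, \tag{SIP}
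\end{equation}
with $X\subset\R^{d_x}$ and $Y\subset\R^{d_y}$ nonempty and compact, $f$ and $g$ continuous, and at least one feasible point.
The constraint violation at $x$ is the value of the lower-level problem
\begin{equation}
G(x):=\max_{y\in Y}\ g(x,y), \tag{LLP($x$)}
\end{equation}
and $y^*(x)$ denotes one of its solutions. Let $V(\eps):=\min\{f(x):x\in X,\ G(x)\le\eps\}$, so that $V(\eps)\to v^*$ as $\eps\downarrow0$.

The classical method of Blankenship and Falk~\cite{bf} bounds $v^*$ from below by keeping finitely many constraints.
Seidel and K\"ufer~\cite{sk} and Djelassi~\cite{djelassi} let the discretization points move affinely with $x$, which leads to the relaxation
\begin{equation}
\label{eqn:glbp}
\inf_{x\in X}\ f(x)\quad\text{s.t.}\quad g\bigl(x,\proj(\ell_i(x))\bigr)\le0,\quad\forall i\in[k]. \tag{G-LBP}
\end{equation}
We call the affine maps $\ell_i:\R^{d_x}\to\R^{d_y}$ \emph{cuts}.
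Algorithm \texttt{G-OPT} of Turan, J\"aschke, and Kannan~\cite{tjk} selects, in iteration $k$, the $k$ cuts that maximize the value of~\eqref{eqn:glbp}.
For Lipschitz $g$ and $V$, those authors show that $O(\eps^{-\min\{d_x,d_y\}})$ constant cuts give accuracy $\eps$~\cite[Theorem~4]{tjk}.
Their rate for \texttt{G-OPT} is $O(\eps^{-d_x/2})$~\cite[Theorem~7]{tjk}. It requires $X$ and $Y$ to be convex, $g$ to be Lipschitz in $y$, and $y^*$ to have a Lipschitz gradient on all of $X$.
We know of no better general bound for \texttt{G-OPT}. The hypothesis on $y^*$ fails on very simple instances.

\begin{example}
\label{exm:jump}
Let $X=[-1,1]^{d_x}$, $Y=[-2,2]^{d_x}$, and $g(x,y)=\sum_i\bigl(x_iy_i-(y_i^2-1)^2\bigr)-\frac12$, and let $f$ be a polynomial.
Then $y_i^*$ jumps from $-1$ to $1$ as $x_i$ crosses zero, so \cite[Theorem~7]{tjk} does not apply.
\end{example}

We replace the hypothesis on $y^*$ by hypotheses that can be read off the data, drop the convexity of $Y$, and lower the exponent.
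For smooth objectives, Theorem~\ref{thm:smooth} gives the exponent $\min\{d_x/4,d_y/2\}$, which is $d_x/4$ in Example~\ref{exm:jump}.
For arbitrary objectives, and for $\eps$-feasibility, Theorem~\ref{thm:general} gives every exponent above $\frac{19}{64}d_x$.
Proposition~\ref{prop:lower} and Theorem~\ref{thm:lower} show that $\frac14$ and $\frac{19}{64}$ are both optimal.
Unlike~\cite{tjk}, we assume that $g$ has a Lipschitz gradient. Some such addition is necessary, since Proposition~\ref{prop:lower} also shows that the exponent $d_x/2$ cannot be improved under the hypotheses of~\cite[Theorem~7]{tjk} alone.
Like that theorem, our results count cuts and not the cost of finding them.

Section~\ref{sec:smooth} treats smooth objectives, and Section~\ref{sec:general} treats general objectives.
Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:future} lists open questions.
Appendix~\ref{app:review} states the results that we use from tame geometry, and Appendix~\ref{app:proofs} supplies the deferred proofs.

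\paragraph*{Notation}
We write $[n]:=\{1,\dots,n\}$, $a_+:=\max\{a,0\}$, and $d:=d_x$ in proofs. Norms are Euclidean, and the $C^r$ norm of a map bounds its partial derivatives of orders $0$ to $r$.
The point $\proj(z)$ is a nearest point of $Y$ to $z$, and our results hold however ties are broken.
Positive constants $C$ and $c$ may change from line to line. They may depend on the instance and on a fixed exponent $\kappa$, but not on $\eps$. All rates are asserted for sufficiently small $\eps>0$.

\section{Generalized discretizations for smooth objectives}
\label{sec:smooth}

We measure the size of a generalized discretization in two ways.
\begin{itemize}
\item $N_B(\eps)$ is the least number of cuts for which~\eqref{eqn:glbp} has value at least $V(\eps)-\eps$.
\item $N_F(\eps)$ is the least number of cuts for which every feasible point of~\eqref{eqn:glbp} satisfies $G(x)\le\eps$.
\end{itemize}
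Clearly $N_B(\eps)\le N_F(\eps)$.
As in~\cite[Theorem~7]{tjk}, we suppose that \texttt{G-OPT} solves its max-min problems globally, that the maxima are attained, and that it always accepts the resulting cuts.
With a feasibility tolerance of at most $\eps$, its lower bound then reaches $V(\eps)-\eps$ within $N_B(\eps)+1$ iterations. (If it stops earlier, its last iterate is $\eps$-feasible and its bound is at least $V(\eps)$.)

Theorem~7 of~\cite{tjk} is phrased as termination at an $\eps$-feasible point, and the quantity that its proof bounds is $N_F(\eps)$.
We keep these notions apart because bound-maximizing cuts need not produce an $\eps$-feasible minimizer: for constant $f$, all choices of cuts are optimal.
Selecting the cuts with $-G$ in place of $f$ in the max-min problem does give termination within $N_F(\eps)+1$ iterations.

The exponent $d_x/2$ is the usual one for approximation by fixed tangent planes; see Dudley~\cite{dudley} and, recently, Pirani~\cite{pirani}.
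Still~\cite{still} proves second-order accuracy for grids that respect the boundary of $Y$, and the term $d_y/2$ below is a version of his result.
The quadratic convergence in~\cite{sk} is local and assumes nondegeneracy.
Bareilles et al.~\cite{bareilles} approximate Lipschitz definable functions by piecewise polynomials, whereas the mappings that arise here need not be continuous.

\subsection{Outline of the construction}

\begin{assumption}
\label{ass:g}
The set $X$ is convex, and $g$ has an $L$-Lipschitz gradient on an open convex set $U\supset X\times Y$, where $L>0$. The sets $X$, $Y$ and the function $g|_U$ are definable in an o-minimal structure.
\end{assumption}

\begin{assumption}
\label{ass:f}
On an open convex neighborhood of $X$, the function $f$ has an $L$-Lipschitz gradient and is definable in the same structure.
\end{assumption}

Both assumptions hold if $f$ and $g$ are real analytic, $Y$ is semialgebraic, and $X$ is convex and semialgebraic. This covers all five numbered examples of~\cite{tjk}.
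Integrating $\nabla_yg$ along a segment gives
\begin{equation}
\label{eqn:four}
|g(x,y)-g(x,\bar y)-g(\bar x,y)+g(\bar x,\bar y)|\le L\norm{x-\bar x}\,\norm{y-\bar y},\quad\forall x,\bar x\in X,\ y,\bar y\in Y.
\end{equation}

Our cuts do not approximate a lower-level solution $\bar y$ itself. They approximate the shifted point
\[
z(\bar x,\bar y):=\bar y+\tfrac1{2L}\nabla_yg(\bar x,\bar y),
\]
which is the change of variables behind Robinson's normal map~\cite{robinson}. The loss in $g$ is then of second order, even on the boundary of a nonconvex $Y$.

\begin{lemma}
\label{lem:proj}
Suppose Assumption~\ref{ass:g} holds, $\bar x\in X$, and $\bar y$ solves LLP($\bar x$). If $\norm{z'-z(\bar x,\bar y)}\le\rho$, then
\[
g(x,\proj(z'))\ge g(x,\bar y)-2L\rho^2-4L\rho\norm{x-\bar x},\quad\forall x\in X.
\]
\end{lemma}
\begin{proof}
Put $y:=\proj(z')$, $w:=y-\bar y$, and $n:=\nabla_yg(\bar x,\bar y)$. Since $\norm{y-z'}\le\norm{\bar y-z'}$, we have
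$\norm w^2\le2\ip{w}{z'-\bar y}\le\ip nw/L+2\rho\norm w$. Hence
\[
0\ge g(\bar x,y)-g(\bar x,\bar y)\ge\ip nw-\tfrac L2\norm w^2\ge\tfrac L2\norm w^2-2L\rho\norm w\ge-2L\rho^2 .
\]
This chain also shows that $\norm w\le4\rho$. Now apply~\eqref{eqn:four}.
\end{proof}

The points $z(x,y^*(x))$ form a bounded subset of $\R^{d_y}$. Using a $\sqrt{\eps/(2L)}$-net of this set as constant cuts, and taking $\bar x=x$ in Lemma~\ref{lem:proj}, we obtain
\begin{equation}
\label{eqn:dy}
N_F(\eps)\le C\eps^{-d_y/2}.
\end{equation}

The next lemma says that a definable mapping is as easy to approximate as a smooth one, provided that its argument may also be perturbed.
Approximating a tame set by Taylor polynomials of its charts is an idea of Yomdin (see~\cite{yomdinsurvey}). The additional point is to turn the flat pieces, which may be vertical, into affine functions of $x$.

\begin{lemma}
\label{lem:graph}
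Let $\zeta:X\to\R^p$ range over a uniformly bounded definable family. For each $\zeta$ and $\rho\in(0,1]$, there are at most $C\rho^{-d_x/2}$ affine maps with the following property. For every $x\in X$, one of these maps $\ell$ and some $u\in X$ satisfy
\[
\norm{x-u}\le\rho\quad\text{and}\quad\norm{\ell(x)-\zeta(u)}\le\rho .
\]
The constant $C$ depends only on the family.
\end{lemma}

Lemma~\ref{lem:graph} cannot simply be applied to $y^*$. Near a jump, using $y^*(u)$ at $x$ loses a multiple of $\norm{x-u}$ rather than $\norm{x-u}^2$.
We apply it instead to a tuple of $d_x+1$ lower-level solutions that certifies the bound near $u$. The tuple comes from the classical Carath\'eodory reduction for convex SIPs (cf.\ Shapiro~\cite{shapiro}), used on a proximal subproblem.

\subsection{Convergence guarantees}

\begin{theorem}
\label{thm:smooth}
Under Assumptions~\ref{ass:g} and~\ref{ass:f},
\[
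N_B(\eps)\le C\eps^{-\min\{d_x/4,\ d_y/2\}} .
\]
In particular, if $V$ is Lipschitz on some interval $[0,\bar\eps]$, then \texttt{G-OPT} with zero feasibility tolerance produces a lower bound of at least $v^*-\eps$ within $O(\eps^{-\min\{d_x/4,\,d_y/2\}})$ iterations.
\end{theorem}
\begin{proof}
By~\eqref{eqn:dy}, it suffices to obtain the exponent $d/4$. The definition of $V$ gives
\[
H(x):=\max\{f(x)-V(\eps),\ G(x)-\eps\}\ge0,\quad\forall x\in X.
\]
The function $H$ is the maximum of the \emph{pieces} $f-V(\eps)$ and $g(\cdot,y)-\eps$, $y\in Y$.

For $u\in X$, let $\bar x$ minimize $H+L\norm{\cdot-u}^2$ over $X$. Let $K$ be the convex hull of the vectors $\nabla\varphi(\bar x)+2L(\bar x-u)$, where $\varphi$ runs over the pieces with $\varphi(\bar x)=H(\bar x)$. This set is compact.
Danskin's formula gives $\max_{a\in K}\ip a{x-\bar x}\ge0$ for all $x\in X$, and by the minimax theorem one $a\in K$ works for all $x$.
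Carath\'eodory's theorem then yields pieces $\varphi_0,\dots,\varphi_d$, active at $\bar x$, such that
\begin{equation}
\label{eqn:cert}
\max_{0\le i\le d}\ \ip{\nabla\varphi_i(\bar x)+2L(\bar x-u)}{x-\bar x}\ge0,\quad\forall x\in X.
\end{equation}
If $\varphi_i=g(\cdot,y_i)-\eps$, then $y_i$ solves LLP($\bar x$) because the piece is active, and we set $\zeta_i(u):=z(\bar x,y_i)$. Otherwise we set $\zeta_i(u):=0$.
These selections can be made definably in $(u,\eps)$. The maps $\zeta=(\zeta_0,\dots,\zeta_d)$ then form a uniformly bounded definable family indexed by $\eps$.

Apply Lemma~\ref{lem:graph} with $\rho:=\sqrt{\eps/(9L)}$, and split each resulting affine map $\ell$ into $d+1$ cuts $\ell_0,\dots,\ell_d$. This gives at most $C\eps^{-d/4}$ cuts.

Let $x\in X$ satisfy all of them. Take $u$ and $\ell$ from Lemma~\ref{lem:graph}, let $i$ attain the maximum in~\eqref{eqn:cert}, and put $r:=\norm{x-\bar x}$. Since $\varphi_i(\bar x)=H(\bar x)\ge0$,
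\begin{equation}
\label{eqn:piece}
\varphi_i(x)\ge\ip{\nabla\varphi_i(\bar x)}{x-\bar x}-\tfrac L2r^2\ge2L\ip{u-\bar x}{x-\bar x}-\tfrac L2r^2\ge\tfrac32Lr^2-2L\rho r.
\end{equation}
If $\varphi_i=g(\cdot,y_i)-\eps$, then Lemma~\ref{lem:proj} and~\eqref{eqn:piece} give
\[
g\bigl(x,\proj(\ell_i(x))\bigr)\ge\eps+\tfrac32Lr^2-6L\rho r-2L\rho^2\ge\eps-8L\rho^2>0,
\]
which contradicts the choice of $x$. Therefore $\varphi_i=f-V(\eps)$, and~\eqref{eqn:piece} gives $f(x)\ge V(\eps)-\frac23L\rho^2\ge V(\eps)-\eps$.

If $V$ has Lipschitz constant $L_V$, then $V(\eps)-\eps\ge v^*-(1+L_V)\eps$, and the last claim follows by rescaling $\eps$.
\end{proof}

The following example shows that no method based on~\eqref{eqn:glbp} has a smaller exponent.

\begin{example}
\label{exm:sharp}
Choose disjoint, possibly empty, sets $I_1,\dots,I_{d_y}\subset[d_x]$ with $|I_i|\le2$ and $\sum_i|I_i|=\min\{d_x,2d_y\}$. Put $\phi_i(x):=\sum_{j\in I_i}x_j^2$. Let $b(t):=e^{-1/t}$ for $t>0$ and $b(t):=0$ otherwise. For $q\in\{1,2\}$, take
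\[
X=[0,1]^{d_x},\quad Y=[-1,3]^{d_y},\quad f(x)=-b(x_1),\quad g(x,y)=b(x_1)-\norm{y-\phi(x)}^q .
\]
Then $y^*=\phi$, $G(x)=b(x_1)$, and $V(\eps)=-\eps$ for small $\eps\ge0$.
For $q=2$, Assumptions~\ref{ass:g} and~\ref{ass:f} hold. For $q=1$, the hypotheses of~\cite[Theorem~7]{tjk} hold.
\end{example}

\begin{proposition}
\label{prop:lower}
In Example~\ref{exm:sharp}, $N_B(\eps)\ge c\,\eps^{-\min\{d_x,\,2d_y\}/(2q)}\,(\log(1/\eps))^{-d_y-2}$.
\end{proposition}

\section{Generalized discretizations for general objectives}
\label{sec:general}

We now drop Assumption~\ref{ass:f} and bound $N_F$, which does not depend on $f$. The proximal argument is no longer available, so we have to follow $y^*$ through the thin regions of $X$ in which it varies quickly.

\subsection{Outline of the construction}

We describe these regions as curved boxes with side lengths $\sigma_1\ge\dots\ge\sigma_d$.

\begin{definition}
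A \emph{triangular chart} is a map $\xi:[-1,1]^d\to\R^d$ that, in some orthonormal basis of the target, has the form
\[
\xi(v)=\xi(0)+\sum_{k=1}^d\sigma_k\,\Xi_k(v_1,\dots,v_k),\qquad1\ge\sigma_1\ge\dots\ge\sigma_d>0 .
\]
Here $\Xi_k(0)=0$, $\norm{\Xi_k}_{C^2}\le C$, the first $k-1$ components of $\Xi_k$ vanish, and its $k$th component is $v_k$.
\end{definition}

In this basis, $D\xi(v)=M(v)\diag(\sigma)$, where $M(v)$ is lower triangular with unit diagonal and bounded entries. Consequently,
\begin{equation}
\label{eqn:tri}
\norm{\partial_j\xi}\le C\sigma_j\quad\text{and}\quad\bigl|\bigl(D\xi(v)^{-1}w\bigr)_j\bigr|\le C\norm w/\sigma_j,\quad\forall w\in\R^d .
\end{equation}

\begin{lemma}
\label{lem:tri}
Fix $\kappa>0$. Let $\zeta:S\to\R^p$, with $S\subset\R^d$, range over a definable family with uniformly bounded graphs. For all small $\omega>0$, there are at most $\omega^{-\kappa}$ pairs $(\xi,\hat x)$, where $\xi$ is a triangular chart and $\hat x:[-1,1]^d\to S$, such that:
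\begin{enumerate}
\item[(i)] $\sup_v\norm{\xi(v)-\hat x(v)}\le\omega$ and $\norm{\zeta\circ\hat x}_{C^2}\le C$;
\item[(ii)] the sets $\hat x([-\frac12,\frac12]^d)$ cover $S$ except for a set of volume at most $\omega$.
\end{enumerate}
The constants and the threshold for $\omega$ depend only on $\kappa$ and the family.
\end{lemma}

Within a chart, a cut either \emph{freezes} the coordinate $v_j$ at a grid value or \emph{tracks} it by an affine function of $x$.
Freezing is cheap when $\sigma_j$ is very small. Tracking is cheap when $\sigma_j$ is large, but in a thin direction it must be corrected for the curvature of the long directions.
The constant $\frac{19}{64}$ comes from balancing these costs.

\subsection{Convergence guarantees}

\begin{theorem}
\label{thm:general}
Under Assumption~\ref{ass:g}, for every continuous $f$ and every $\kappa>0$,
\[
N_B(\eps)\le N_F(\eps)\le C\eps^{-\min\{\frac{19}{64}d_x+\kappa,\ \frac12d_y\}} .
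\]
\end{theorem}
\begin{proof}
By~\eqref{eqn:dy}, only the first exponent needs proof. Passing to the affine hull of $X$, we may assume that $X$ has nonempty interior; a singleton needs one cut.

Choose $y^*$ definably. Apply Lemma~\ref{lem:tri} to $\zeta(x):=(y^*(x),z(x,y^*(x)))$, with $\omega:=\eps^d$ and $\kappa/d$ in place of $\kappa$. This gives at most $\eps^{-\kappa}$ charts.
Since $X$ is convex, a ball of radius $C\eps$ centered in $X$ meets $X$ in volume greater than $\omega$. Hence each $x\in X$ satisfies
\begin{equation}
\label{eqn:near}
\norm{x-\xi(v)}\le C\eps\quad\text{for some chart $\xi$ and some }v\in[-\tfrac12,\tfrac12]^d .
\end{equation}
Fix a chart, and write $(\hat y,\hat z):=\zeta\circ\hat x$, $\sigma_j=\eps^{a_j}$ with $a_j\ge0$, and $\tau_j:=\sqrt{\eps/\sigma_j}$.

\emph{Step 1: the required accuracy.}
Let $x$ and $v$ satisfy~\eqref{eqn:near}. We claim that, for $w\in[-1,1]^d$,
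\begin{equation}
\label{eqn:tol}
|w_j-v_j|\le\tau_j\ \ \forall j\in[d],\quad\norm{z'-\hat z(w)}\le C\sqrt\eps\quad\Longrightarrow\quad g(x,\proj(z'))\ge G(x)-C\eps .
\end{equation}
Put $w^j:=(v_1,\dots,v_{j-1},w_j,\dots,w_d)$, so that $w^1=w$ and $w^{d+1}=v$. By~\eqref{eqn:tri} and the ordering of the $\sigma_i$,
\[
\norm{x-\hat x(w^j)}\le C\eps+C\sum_{i\ge j}\sigma_i\tau_i\le C(\eps+\sqrt{\eps\sigma_j}),\qquad\norm{\hat y(w^{j+1})-\hat y(w^j)}\le C\min\{1,\tau_j\}.
\]
The product of these bounds is at most $C\eps$. Since $\hat y(w^j)$ is optimal at $\hat x(w^j)$, inequality~\eqref{eqn:four} gives $g(x,\hat y(w^{j+1}))-g(x,\hat y(w^j))\le C\eps$.
In the same way, $\norm{x-\hat x(v)}\le C\eps$ gives $G(x)-g(x,\hat y(v))\le C\eps$.
Summing yields $g(x,\hat y(w))\ge G(x)-C\eps$. As $\norm{x-\hat x(w)}\le C\sqrt\eps$, Lemma~\ref{lem:proj} with $\bar x=\hat x(w)$ proves~\eqref{eqn:tol}.

\emph{Step 2: the cuts.}
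Fix $s\in\{0,\frac18,\frac3{16}\}$, put $E:=\eps^{1/2+s}\ge\eps$, and define
\[
e_{\mathrm{fr}}(a):=\tfrac12(1-a)_+,\qquad e_{\mathrm{tr}}(a,s):=\tfrac14+\tfrac12(s-a)_++(\tfrac a2-s)_+,\qquad e(a,s):=\min\{e_{\mathrm{fr}}(a),e_{\mathrm{tr}}(a,s)\}.
\]
Call $j$ tracked if $e_{\mathrm{tr}}(a_j,s)<e_{\mathrm{fr}}(a_j)$, and frozen otherwise. A tracked index has $a_j<\frac12$, and so $\tau_j\le\eps^{1/4}$.
Set $h_j:=\tau_j$ for frozen $j$ and $h_j:=\min\{\eps^{1/4},\sqrt{E/\sigma_j}\}$ for tracked $j$. In both cases, $\sigma_jh_j^2\le E$.

Take a grid of at most $\prod_j\lceil1/h_j\rceil$ points in $[-\frac12,\frac12]^d$ such that every $v$ in this cube has a grid point $\bar v$ with $|v_j-\bar v_j|\le h_j$ for all $j$. For such a pair,
\[
\norm{\xi(v)-\xi(\bar v)-D\xi(\bar v)(v-\bar v)}\le C\sum_k\sigma_k\sum_{j\le k}h_j^2\le CE .
\]
By~\eqref{eqn:tri} and~\eqref{eqn:near}, the affine map $\lambda(x):=\bar v+D\xi(\bar v)^{-1}(x-\xi(\bar v))$ satisfies $|\lambda_j(x)-v_j|\le CE/\sigma_j$.

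For every grid point $\bar v$ and every choice of integers $n_j$ with $|n_j|\le1+CE/(\sigma_j\tau_j)$, one for each tracked $j$, include the cut
\[
\ell(x):=\hat z(\bar v)+D\hat z(\bar v)\bigl(w(x)-\bar v\bigr),\qquad
w_j(x):=\begin{cases}\bar v_j,&j\text{ frozen},\\ \lambda_j(x)+n_j\tau_j,&j\text{ tracked}.\end{cases}
\]
Given $x$ and $v$ as in~\eqref{eqn:near}, take the grid point near $v$. Some choice of the $n_j$ makes $|w_j(x)-v_j|\le\tau_j$ for all $j$.
Then $\norm{w(x)-\bar v}\le C\eps^{1/4}$. Hence $w(x)\in[-1,1]^d$, and Taylor's theorem gives $\norm{\ell(x)-\hat z(w(x))}\le C\sqrt\eps$.
By~\eqref{eqn:tol}, if $x$ satisfies this cut, then $G(x)\le C\eps$.

A frozen index contributes a factor of at most $C\eps^{-e_{\mathrm{fr}}(a_j)}$ to the number of cuts.
For a tracked index, $1/h_j=\eps^{-1/4-(s-a_j)_+/2}$ and $E/(\sigma_j\tau_j)=\eps^{s-a_j/2}$, so the factor is at most $C\eps^{-e_{\mathrm{tr}}(a_j,s)}$.
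The chart therefore uses at most $C\eps^{-\sum_je(a_j,s)}$ cuts.

\emph{Step 3: the choice of $s$.}
We show that $\bar e(a):=\frac38e(a,0)+\frac38e(a,\frac18)+\frac14e(a,\frac3{16})\le\frac{19}{64}$ for all $a\ge0$.
\begin{itemize}
\item On $[0,\frac14]$, bound all three terms by $e_{\mathrm{tr}}$. The resulting function is convex and equals $\frac{19}{64}$ at both endpoints.
\item On $[\frac14,\frac38]$, we have $\bar e(a)\le\frac38\cdot\frac{1-a}2+\frac38(\frac18+\frac a2)+\frac14\cdot\frac14=\frac{19}{64}$.
\item On $[\frac38,\frac12]$, we have $\bar e(a)\le\frac34\cdot\frac{1-a}2+\frac14(\frac1{16}+\frac a2)=\frac{25}{64}-\frac a4\le\frac{19}{64}$.
\item For $a\ge\frac12$, we have $\bar e(a)\le e_{\mathrm{fr}}(a)\le\frac14$.
\end{itemize}
So for each chart, one of the three values of $s$ satisfies $\sum_je(a_j,s)\le\frac{19}{64}d$. Summing over the charts gives $N_F(C\eps)\le C\eps^{-19d/64-\kappa}$, and we rescale $\eps$.
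\end{proof}

The bound in Step~3 is tight for all three values of $s$ when half of the $a_j$ equal $0$, a quarter equal $\frac14$, and a quarter equal $\frac38$. The next example realizes these proportions.

\begin{example}
\label{exm:hard}
Let $d_x\ge6$ and $n:=\lfloor(d_x-2)/4\rfloor$. The decision variables are $t,u\in\R^{2n}$, two scalars $s$ and $x_0$, and up to three unused variables.
Let $\Phi(w)$ list all monomials of degree two in $w\in\R^{4n}$, and write $y=(y',y'')\in\R^{2n}\times\R^{2n(4n+1)}$. For $j\in[n]$, put
\[
Q_j(t):=t_j^2-t_{n+j}^2,\qquad Q_{n+j}(t):=2t_jt_{n+j},\qquad\mu_j:=s^3,\qquad\mu_{n+j}:=s^2 .
\]
Take $X=[-3,3]^{d_x}$, $Y=[-3,3]^{d_y}$, and the polynomial of degree five
\[
g(x,y):=\sum_{j=1}^{2n}\Bigl(2y'_j\bigl(u_j-Q_j(t)\bigr)-\mu_j(y'_j)^2\Bigr)-\norm{y''-\Phi(t,y')}^2-x_0 .
\]
Let $f:=-G$, which is semialgebraic and Lipschitz on $X$. Since $G=-x_0$ when all other variables vanish, $V(\eps)=-\eps$ for $\eps\in[0,3]$. Hence $N_B(\eps)=N_F(2\eps)$.
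\end{example}

\begin{theorem}
\label{thm:lower}
In Example~\ref{exm:hard}, $N_F(\eps)\ge N_B(\eps)\ge c\,\eps^{-\left(\frac{19}{64}d_x-\sqrt{d_x/8}-3\right)}$.
\end{theorem}

Thus $\frac{19}{64}$ cannot be replaced by a smaller constant in Theorem~\ref{thm:general}.
The exponent in Theorem~\ref{thm:lower} exceeds $d_x/4$ once $d_x\ge160$. For this constraint and any polynomial objective, a tight lower bound therefore needs polynomially fewer cuts than a uniformly $\eps$-feasible relaxation.

\section{Generalizations}
\label{sec:ext}

\paragraph*{Smooth data that are not definable}
Infinite differentiability can replace definability of $f$ and $g$, at an arbitrarily small cost in the exponent.

\begin{corollary}
\label{cor:smooth}
Suppose $X$ and $Y$ are semialgebraic, $X$ is convex, and $g$ is $C^\infty$. Then the bound of Theorem~\ref{thm:general} holds. If $f$ is also $C^\infty$, then $N_B(\eps)\le C\eps^{-\min\{d_x/4+\kappa,\,d_y/2\}}$ for every $\kappa>0$.
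\end{corollary}

\paragraph*{Nonconvex and mixed-integer domains}
Shrinking $X$ cannot increase $N_F$, so Theorem~\ref{thm:general} applies to every compact subset of a set that satisfies Assumption~\ref{ass:g}.
Theorem~\ref{thm:smooth} holds when $X$ is a finite union of compact convex definable sets: run its proof on each set with the same function $H$. This covers bounded integer decision variables. Integer index variables are already allowed.

\paragraph*{Smooth solution mappings}
Suppose $X$ is convex, $y^*$ has a Lipschitz gradient as in~\cite{tjk}, and $g$ is $C^3$. Then $z(x,y^*(x))$ has a Lipschitz gradient too.
Its linearizations on an $\eps^{1/4}$-net of $X$ give $N_F(\eps)\le C\eps^{-d_x/4}$ by Lemma~\ref{lem:proj}, whose proof does not use definability.

\section{Future work}
\label{sec:future}

Three questions remain open.
First, the exponents in Theorems~\ref{thm:general} and~\ref{thm:lower} differ by $O(\sqrt{d_x})$, and we do not know the exact exponent of $N_F$ for each pair $(d_x,d_y)$.
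Second, our constants come from a parametrization theorem and are not explicit.
Third, it would be useful to know whether a method that adds cuts one at a time, such as \texttt{G-GREEDY}~\cite{tjk}, can reach the exponent $d_x/4$.

\appendix

\section{Review of parametrization theory}
\label{app:review}

An o-minimal structure is a collection of subsets of the spaces $\R^N$, called \emph{definable}. It contains the semialgebraic sets and is closed under Boolean operations, products, and projections, and its subsets of $\R$ are finite unions of points and intervals.
A map is definable if its graph is, and a family is definable if it is so jointly with its parameters.
One such structure contains the exponential function and all restrictions of real analytic functions to compact boxes.

We use three standard facts~\cite{vdd}. Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. The graph of a definable map on a subset of $\R^d$ has dimension at most $d$.

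The following result originates with Yomdin~\cite{yomdin} and Gromov~\cite{gromov}.

\begin{theorem}[Smooth parametrization]
\label{thm:yg}
Fix positive integers $r,d,N$ and a bounded box $B\subset\R^N$.
\begin{enumerate}
\item[(a)] For every definable family of subsets of $B$ of dimension at most $d$, there is a constant $C$ such that each member is the union of the images of at most $C$ maps on $(0,1)^d$, each of class $C^r$ with $C^r$ norm at most $C$.
\item[(b)] Suppose a subset of $B$ of dimension at most $d$ is defined by sign conditions on polynomials whose degrees sum to $\beta$. Then polynomially many (in $\beta$) such maps suffice. The polynomial and the bound on the $C^r$ norms depend only on $r$, $N$, and $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is due to Pila and Wilkie~\cite{pw}; see~\cite[Section~1.1.2]{bn} for this formulation. Part (b) is~\cite[Theorem~1]{bn}. Both are rescaled from the unit cube to $B$.
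\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:graph}}

By Theorem~\ref{thm:yg}(a), the graph of $\zeta$ is the union of the images of at most $C$ maps $(\xi,\eta)$ on $(0,1)^d$ with $C^2$ norm at most $C$. Extend them continuously to $[0,1]^d$, and divide this cube into closed cubes $Q$ of side $h$.
Let $\xi_Q$ and $\eta_Q$ be the linearizations at the center of $Q$.

Consider each face $F$ of $Q$, including $Q$ and its vertices, such that $\xi_Q$ is injective on the affine hull of $F$. The minimizer $w_F(x)$ of $\norm{\xi_Q(\cdot)-x}$ over that affine hull is unique and affine in $x$.
Our maps are the compositions $\eta_Q\circ w_F$, and there are at most $Ch^{-d}$ of them.

Let $x=\xi(v)$ with $v\in Q$. Among the minimizers of $\norm{\xi_Q(\cdot)-x}$ over $Q$, choose a point $w$ that lies in a face $F$ of least dimension. Then $w$ is in the relative interior of $F$.
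Moreover, $\xi_Q$ is injective on the affine hull of $F$, since otherwise we could move $w$ to a smaller face without changing $\xi_Q(w)$. By convexity, $w=w_F(x)$. Taylor's theorem gives
\[
\norm{\xi(w)-x}\le\norm{\xi_Q(w)-x}+Ch^2\le\norm{\xi_Q(v)-x}+Ch^2\le Ch^2,\qquad\norm{\eta_Q(w)-\eta(w)}\le Ch^2 .
\]
Choose $h$ of order $\sqrt\rho$ so that both bounds are at most $\rho/2$. Take $u:=\xi(w')$ for a point $w'\in(0,1)^d$ close enough to $w$, and note that $\zeta(u)=\eta(w')$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We bound volumes by Fourier integrals, in the manner of Esseen~\cite{esseen}. Let $P:\R^N\to\R^m$ be continuous, and let $\lambda$ be a standard Gaussian vector in $\R^m$. For fixed $K$,
\begin{equation}
\label{eqn:fourier}
\vol\{w:\norm w\le K,\ \norm{P(w)}\le K\}\le C\int e^{-\norm w^2-\norm{P(w)}^2/2}\,dw\le C\,\mathbb E\Bigl|\int e^{-\norm w^2+\mathrm i\ip\lambda{P(w)}}\,dw\Bigr|,
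\end{equation}
where $C$ depends only on $K$. For real $A$ and $B$, we also have
\begin{equation}
\label{eqn:gauss}
\Bigl|\int_\R e^{-w^2+\mathrm iAw^2+\mathrm iBw}\,dw\Bigr|=\sqrt\pi\,(1+A^2)^{-1/4}e^{-B^2/(4+4A^2)} .
\end{equation}

To reach the bound $V(\eps)-\eps=-2\eps$, the cuts must remove the slab $\{x\in X:2\eps<b(x_1)\le3\eps\}$, whose volume is at least $c(\log(1/\eps))^{-2}$.
Put $\rho:=(3\eps)^{1/q}$. A cut $\ell$ removes a point $x$ of the slab only if $\norm{\proj(\ell(x))-\phi(x)}<\rho$. The projection is then interior to $Y$, so it equals $\ell(x)$.

Apply~\eqref{eqn:fourier} to $P:=(\phi-\ell)/\rho$. The integral factors over the coordinates of $x$. By~\eqref{eqn:gauss}, the cut removes from the slab a volume of at most
\[
C\prod_{i=1}^{d_y}\mathbb E\,(1+\lambda_i^2/\rho^2)^{-|I_i|/4}\le C\prod_{i=1}^{d_y}\bigl(\rho^{|I_i|/2}\log(1/\rho)\bigr),
\]
where we used $|I_i|\le2$. Dividing the volume of the slab by this bound proves the claim. \qed

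\subsection{Proof of Lemma~\ref{lem:tri}}

We reparametrize repeatedly, as in Yomdin~\cite{yomdin}, until the minors of the Jacobian satisfy a doubling condition (cf.\ Friedland and Yomdin~\cite{fy}). A nonlinear Gaussian elimination then gives the triangular form.

Assume $\kappa\le1$, and set
\[
\nu:=\kappa/(d+2),\qquad\theta:=\omega^\nu,\qquad T:=\lceil2(d+1)/\nu\rceil .
\]
Fix an integer $r\ge2$ with $dT/(r-1)\le\nu$, and put $\rho:=1/\lceil\omega^{-1/(r-1)}\rceil$. Constants may depend on $r$ and $T$, neither of which depends on $\omega$.

A \emph{patch} is a map $\phi:(0,1)^d\to S$ such that $(\phi,\zeta\circ\phi)$ has $C^r$ norm at most $C$.
Theorem~\ref{thm:yg}(a), applied to the graph of $\zeta$, covers $S$ by at most $C$ patches. These form generation $0$.

\emph{Step 1: good and bad points.}
Given a patch $\phi$, partition its domain into $\rho^{-d}$ cubes $Q$ of side $\rho$.
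On each $Q$, choose a polynomial map $P$ of degree less than $r$ with $\norm{P-\phi}\le\omega$ and $\norm{DP}\le C$ on $Q$, and with $\det DP\not\equiv0$.
A Taylor polynomial plus a suitable small multiple of the identity will do, since the Taylor error is at most $C\rho^r\le C\rho\omega$.

Call $u\in Q$ \emph{good} if $\dist(u,\partial Q)>\theta$ and every minor $\Delta$ of $DP$ satisfies
\begin{equation}
\label{eqn:doubling}
|\Delta(u+z)|\le2|\Delta(u)|,\quad\forall z\in\mathbb C^d\text{ with }\norm z\le\theta .
\end{equation}
Call $u$ \emph{bad} otherwise. At a good point $\det DP(u)\ne0$, since otherwise $\det DP$ would vanish on a ball.

The bad points of $Q$ have volume at most $C\theta$. This is clear for the boundary layer.
For the rest, suppose that $|\partial_iR(u)|\le|R(u)|/(2d\theta)$ for all $i$ and all derivatives $R=\partial^\alpha\Delta$, including $\Delta$ itself. Then $|\partial^\alpha\Delta(u)|\le(2d\theta)^{-|\alpha|}|\Delta(u)|$, and the Taylor expansion gives~\eqref{eqn:doubling} with the factor $e^{1/2}<2$.
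On a line parallel to the $i$th axis, either $R$ vanishes identically, or $|\partial_iR/R|$ is at most $\deg R$ divided by the distance to the nearest complex root.
So each of the boundedly many nontrivial inequalities fails on a subset of the line of length at most $C\theta$. Fubini's theorem gives the volume bound.

\emph{Step 2: reparametrizing the bad points.}
The bad sets belong to a fixed semialgebraic family, with parameters $Q$, $\theta$, and the coefficients of $P$.
By Theorem~\ref{thm:yg}(a), each is the union of the images of at most $C$ maps $\psi$ of $C^r$ norm at most $C$. The patches $\phi\circ\psi$ form the next generation.

Suppose $|\det D\psi(v)|=J>0$. The least singular value of $D\psi(v)$ is then at least $cJ$. By the $C^2$ bound, $\psi$ is injective with $|\det D\psi|\ge J/2$ on the points of $(0,1)^d$ within distance $c'J$ of $v$, for a small constant $c'$.
The image of $\psi$ thus has volume at least $cJ^{d+1}$, so $J\le C\theta^{1/(d+1)}$.

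It follows that patches of generation $T$ satisfy $|\det D\phi|\le C\theta^{T/(d+1)}\le C\omega^2$.
Generations $0$ to $T$ contain at most $C\rho^{-dT}\le C\omega^{-\nu}$ patches in all. Hence the images of generation $T$ have total volume at most $C\omega^{2-\nu}\le\omega$.
Every other point of $S$ equals $\phi(u)$ for a good point $u$ of an earlier patch $\phi$.

\emph{Step 3: elimination at a good point $u$.}
Put $F(z):=P(u+\theta z)-P(u)$. After real orthogonal changes of basis in the source and the target, $DF(0)=\diag(\sigma)$ with $1\ge C\theta\ge\sigma_1\ge\dots\ge\sigma_d>0$.
By~\eqref{eqn:doubling} and the Cauchy--Binet formula,
\begin{equation}
\label{eqn:minors}
\text{every $k\times k$ minor of $DF$ has modulus at most }C\sigma_1\cdots\sigma_k
\end{equation}
on the complex unit ball.

We make $d$ holomorphic changes of the source coordinates. Each is real on real points, fixes $0$, has derivative $I$ at $0$, and is bounded on a polydisc of constant radius. After shrinking the polydisc, such a change preserves~\eqref{eqn:minors} up to the constant.
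Suppose that, after $k-1$ changes,
\[
F(v)=\sum_{i<k}\sigma_i\Xi_i(v_1,\dots,v_i)+R(v).
\]
Here the $\Xi_i$ are bounded holomorphic maps with the components required of a triangular chart, the first $k-1$ components of $R$ vanish, and $R(v_1,\dots,v_{k-1},0,\dots,0)=0$. This holds for $k=1$ with $R=F$.

For $i,j\ge k$, the minor of $DF$ with rows $[k-1]\cup\{i\}$ and columns $[k-1]\cup\{j\}$ equals $\sigma_1\cdots\sigma_{k-1}\,\partial_jR_i$.
By~\eqref{eqn:minors}, $|\partial_jR_i|\le C\sigma_k$. Integrating in $v_k,\dots,v_d$ gives $\norm R\le C\sigma_k$.

The map that replaces $v_k$ by $R_k(v)/\sigma_k$ and keeps the other coordinates is therefore bounded. It fixes $0$ and has derivative $I$ there.
By Cauchy's estimates and the inverse function theorem, it has an inverse on a polydisc of constant radius.
In the new coordinates, the earlier $\Xi_i$ are unchanged and $R_k=\sigma_kv_k$. Define
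\[
\Xi_k(v_1,\dots,v_k):=R(v_1,\dots,v_k,0,\dots,0)/\sigma_k,
\]
and replace $R$ by $R-\sigma_k\Xi_k$. This completes the induction step. After $d$ steps, $R=0$.

Let $z=\chi(v)$ be the composite of all the changes in the source, and let $c$ be a small constant. Set
\[
\xi(v):=P\bigl(u+\theta\chi(cv)\bigr),\qquad\hat x(v):=\phi\bigl(u+\theta\chi(cv)\bigr),\qquad v\in[-1,1]^d .
\]
The arguments lie in $Q$ because $u$ is good. By Cauchy's estimates, $\xi$ is a triangular chart with side lengths $c\sigma_k$, and (i) holds.
The set $\hat x([-\frac12,\frac12]^d)$ contains the image under $\phi$ of the ball of radius $c'\theta$ about $u$, for a constant $c'>0$.

For each patch of generation less than $T$, let $u$ run over a maximal $c'\theta$-separated set of good points. Then (ii) holds, and the number of pairs is at most $C\omega^{-\nu}\theta^{-d}=C\omega^{-(d+1)\nu}\le\omega^{-\kappa}$. \qed

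\subsection{Proof of Theorem~\ref{thm:lower}}

Since $N_B(\eps)=N_F(2\eps)$, it suffices to bound $N_F(\eps)$. Set the unused variables to zero, and put
\[
s:=\eps^{1/8},\qquad h:=\eps^{1/4},\qquad\tau_j:=\sqrt{\eps/\mu_j}\le h .
\]
For $(t,v)\in[-1,1]^{4n}$, let $u_j:=Q_j(t)+\mu_jv_j\in[-3,3]$. At these points,
\[
G(x)=\sum_j\mu_jv_j^2-x_0,\qquad g(x,y)=G(x)-\sum_j\mu_j(y_j'-v_j)^2-\norm{y''-\Phi(t,y')}^2 .
\]
By the pigeonhole principle, we can fix $x_0\in[-1,1]$ so that $\Omega:=\{(t,v):\eps<G(x)\le2\eps\}$ has volume at least $c\eps$. The cuts must remove all of $\Omega$.

Fix a cut $\ell=(\ell',\ell'')$, regarded as an affine function of $(t,u)$, and let $W\subset\Omega$ be the set that it removes.
On $W$, the point $\proj(\ell)$ is within $Ch$ of $(v,\Phi(t,v))\in[-1,1]^{d_y}$. It is thus interior to $Y$ and equals $\ell$. Therefore
\begin{equation}
\label{eqn:removed}
|\ell'_j-v_j|\le\sqrt2\,\tau_j\ \ \forall j\in[2n],\qquad\norm{\ell''-\Phi(t,\ell')}\le\sqrt2\,h^2\qquad\text{on }W.
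\end{equation}
We bound $\vol W$ with constants that do not depend on $\ell$.

\emph{Step 1: few cubes of side $h$ cover $W$.}
Let $k:=\lceil\sqrt{8n}\rceil\le4n$, so that $k(k+1)/2>4n$. The range $\mathcal E$ of $\ell''$ is an affine subspace of dimension at most $4n$. Put
\[
S:=\{w\in[-3,3]^{4n}:\dist(\Phi(w),\mathcal E)\le C_0h^2\}.
\]
For a large constant $C_0$, condition~\eqref{eqn:removed} shows that $S$ contains the ball of radius $h^2$ about $(t,\ell')$ whenever $(t,v)\in W$.
The sets $S$ form a semialgebraic family. Lemma~\ref{lem:tri}, with $\zeta=0$, $\omega=\eps^{4n}$, and $\kappa=1/(32n)$, gives at most $\eps^{-1/8}$ triangular charts.
The balls just mentioned have volume greater than $\omega$, so each point of $W$ is within $Ch$ of the image of some chart.

Fix a chart $\xi$. The quadratic forms in the first $k$ coordinates of its basis can be written as $\ip a{\Phi(\cdot)}$, where $a$ ranges over a subspace of dimension $k(k+1)/2>4n$.
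Choose a unit vector $a$ in this subspace that is orthogonal to the direction space of $\mathcal E$. The corresponding form $q$ varies by at most $Ch^2$ on $S$, and hence on the image of $\xi$.

The projection of that image onto the first $k$ coordinates contains a ball of radius $c\sigma_k$. Indeed, $\xi_i(v)-\xi_i(0)-\sigma_iv_i$ depends only on $v_1,\dots,v_{i-1}$ and has modulus at most $C\sum_{j<i}\sigma_j|v_j|$.
So for $\norm p\le c\sigma_k$, the equations $\xi_i(v)-\xi_i(0)=p_i$, $i\in[k]$, can be solved in order with $\sigma_i|v_i|\le C\norm p\le\sigma_k$.

The identity $q(w+p)+q(w-p)-2q(w)=2q(p)$ shows that $q$ varies by at least $c\sigma_k^2$ on this ball. Hence $\sigma_k\le Ch$, and the image of $\xi$ lies within $Ch$ of $\xi([-1,1]^{k-1}\times\{0\})$.
Since $\xi$ is Lipschitz, $W$ is covered by at most $C\eps^{-1/8}h^{-(k-1)}$ cubes of side $h$.

\emph{Step 2: $W$ fills a small part of each cube.}
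On one cube, write $(t,v)=(t^0,v^0)+h(\hat t,\hat v)$, and put $P_j:=(\ell'_j-v_j)/\tau_j$. By~\eqref{eqn:removed}, $|P_j|\le\sqrt2$ on $W$.
Define $\alpha_j:=h^2/(\mu_j\tau_j)$ and $\beta_j:=h/\tau_j$. For $j\in[n]$, these are
\[
\alpha_j=\eps^{-3/16},\qquad\beta_j=\eps^{-1/16},\qquad\alpha_{n+j}=\beta_{n+j}=\eps^{-1/8}.
\]
Up to affine functions of $\hat t$, we have $u_j/(\mu_j\tau_j)=\alpha_jQ_j(\hat t)+\beta_j\hat v_j$ and $v_j/\tau_j=\beta_j\hat v_j$. So there are vectors $b_j\in\R^{2n}$, determined by $\ell'$, such that
\[
P=\sum_{j=1}^{2n}\Bigl(\alpha_jQ_j(\hat t)\,b_j-\beta_j\hat v_j\,(\mathbf e_j-b_j)\Bigr)+(\text{an affine function of }\hat t),
\]
where $\mathbf e_j$ is the $j$th unit vector.

We build a set $I\subset[2n]$ one index at a time. For each new index $j$, we choose $(m_j,\gamma_j)$ to be either $(b_j,\alpha_j)$ or $(\mathbf e_j-b_j,\beta_j)$.
Let $M_I$ be the square matrix whose columns are the $m_j$, $j\in I$, restricted to the rows in $I$, with $\det M_\emptyset:=1$.
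When $j$ is added, the two candidate columns sum to $\mathbf e_j$, so the two candidate determinants sum to the previous determinant. We take a candidate whose determinant has the larger modulus, which keeps $|\det M_I|\ge2^{-|I|}$.

For each $j\in[n]$, add $j$ to $I$, and then add $n+j$ exactly when the second option was chosen for $j$.
Each pair $\{j,n+j\}$ uses the first option at most once. It contributes either $\alpha_j$ or $\beta_j\eps^{-1/8}$ to the product of the $\gamma$'s, and both equal $\eps^{-3/16}$. Hence
\begin{equation}
\label{eqn:gain}
\prod_{j\in I}\gamma_j=\eps^{-3n/16}.
\end{equation}

Apply~\eqref{eqn:fourier} to $(P_j)_{j\in I}$ in the variables $(\hat t,\hat v)$, extending $\lambda\in\R^I$ by zeros. The integral factors over the $\hat v_j$ and the pairs $(\hat t_j,\hat t_{n+j})$.
By~\eqref{eqn:gauss}, the factor for $\hat v_j$ has modulus at most $C(1+\beta_j|\ip\lambda{\mathbf e_j-b_j}|)^{-1}$.
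The form $AQ_j+BQ_{n+j}$ has eigenvalues $\pm\sqrt{A^2+B^2}$. After a rotation, \eqref{eqn:gauss} therefore bounds the factor for $(\hat t_j,\hat t_{n+j})$ by
\[
\pi\bigl(1+\alpha_j^2\ip\lambda{b_j}^2+\alpha_{n+j}^2\ip\lambda{b_{n+j}}^2\bigr)^{-1/2}.
\]
Put $\Lambda_j:=\ip\lambda{m_j}$ for $j\in I$. Since each pair uses the first option at most once, the whole integral has modulus at most $C\prod_{j\in I}(1+\gamma_j|\Lambda_j|)^{-1}$.

The random vector $\Lambda=M_I^{\mathsf T}\lambda$ has density at most $C$, because $|\det M_I|\ge4^{-n}$.
By~\eqref{eqn:gain}, the event $\max_j|\Lambda_j|\le\eps^{-n}$ contributes at most $C\eps^{3n/16}(\log(1/\eps))^{2n}$ to the expectation in~\eqref{eqn:fourier}. Its complement contributes at most $C\eps^n$.
Since $h^{4n}=\eps^n$, the part of $W$ in the cube has volume at most $C\eps^{19n/16}(\log(1/\eps))^{2n}$.

\emph{Step 3: counting.}
Steps 1 and 2 give $\vol W\le C\eps^{19n/16-k/4}$. Since $\vol\Omega\ge c\eps$, we get $N_F(\eps)\ge c\,\eps^{-(19n/16-k/4-1)}$.
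Finally, $4n\ge d_x-5$ and $k\le\sqrt{2d_x}+1$ imply
\[
\tfrac{19}{16}n-\tfrac k4-1\ge\tfrac{19}{64}d_x-\sqrt{d_x/8}-\tfrac{175}{64},
\]
and $\frac{175}{64}<3$. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

The bound~\eqref{eqn:dy} does not use definability, so we consider only the exponents involving $d_x$.

Fix $\eta>0$. The Chebyshev coefficients of a $C^\infty$ function on a box decay faster than any power.
Truncating the series and shifting by a constant gives a polynomial $\tilde g$ of degree at most $C\eps^{-\eta}$ with $\tilde g\le g\le\tilde g+\eps/2$ and $\norm{\tilde g}_{C^2}\le C$ on a box around $X\times Y$.
If $f$ is $C^\infty$, choose $\tilde f$ in the same way with $|\tilde f-f|\le\eps/4$.

A point that satisfies a cut for $g$ also satisfies it for $\tilde g$, and $\tilde G(x)\le\eps/2$ implies $G(x)\le\eps$. In particular, $\tilde V(\eps/2)\ge V(\eps)-\eps/4$. It follows that
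\[
N_F(\eps)\le\tilde N_F(\eps/2)\qquad\text{and}\qquad N_B(\eps)\le\tilde N_B(\eps/2).
\]

Run the proofs of Theorems~\ref{thm:smooth} and~\ref{thm:general} on the polynomial data. Their selections are made from compact sets, so we may take the lexicographically least element each time.
The graph of $\zeta$ is then given by a first-order formula with a bounded number of variables and polynomials, all of degree at most $C\eps^{-\eta}$.
Quantifier elimination in a fixed number of variables increases the number and degrees of the polynomials only polynomially~\cite[Chapter~14]{bpr}.
By Theorem~\ref{thm:yg}(b), the graph is covered by at most $C\eps^{-A\eta}$ maps of bounded $C^r$ norm, where $A$ does not depend on $\eta$.

The degree enters the proofs only through this number. It multiplies the number of cuts and the discarded volume in Step~2 of the proof of Lemma~\ref{lem:tri}. For small $\eta$, that volume is still at most $\omega$.
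Since $\eta$ and $\kappa$ are arbitrary, both bounds follow. \qed

\end{document}
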